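\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Risk}{\mathcal{R}}

\title{Amplitude-Correcting Gradient Estimation for Non-Smooth Beam Intensities:
Upper and Lower Bounds by Filter Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aligning optics at an X-ray free electron laser calls for the gradient of a
transmission function $f\colon\R^n\to\R$ whose readings are multiplied by an unknown,
fluctuating amplitude. For a $C^4$ amplitude, Breckling et al.\ obtained the error
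$O(h+\delta^2)$, where $h$ is the time step and $\delta$ the stencil radius. We remove
the smoothness assumption. Suppose that the amplitude is positive with known mean, that
it is described by a symmetric convex set or by a covariance bound, and that
$f\in C^{p+1}$ is nonzero at the point of interest. We construct a scheme on $d+1$
nodes with error $O(\delta^p+\rho_d/\delta)$, where $\rho_d$ is a width of the amplitude
model. The best radius gives $O(\rho_d^{p/(p+1)})$. We also prove a lower bound of order
$\rho_n^{p/(p+1)}$ for adaptive schemes, which are deterministic in the convex model and
may be randomized in the covariance model. For $p=1$ the bounds match for every model.
For larger $p$ and any stationary model, they match up to a factor $d$ in the number of
samples. Under the original smoothness assumptions, the noise-free error improves from
$O(h)$ to $O(h^{8/3})$. For band-limited amplitudes without noise, we find the exact
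exponential rate at a fixed time step. All constants depend on the dimension, which we
regard as fixed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A compound refractive lens is aligned to an X-ray beam by adjusting two translations and
two rotations until the transmitted light is maximal. At an X-ray free electron laser
(XFEL), the brightness of the source changes while the motors move. A difference between
two readings may therefore come from the lens or from the beam, and a descent method
must be able to tell which.

Formally, let $f\colon\R^n\to\R$ be the transmission. At the times $t_k=t_0+kh$ we choose
a position $x_k$ and record
\begin{equation}\label{eq:model}
G_k=T_k f(x_k)+\varsigma_k,\qquad k=1,\dots,M,
\end{equation}
where $T_k>0$ is the amplitude and $\varsigma_k$ is detector noise. The individual $T_k$
are unknown. Their mean $\mu_T=M^{-1}\sum_kT_k$ is given, which fixes the scale of $f$.
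The goal is to estimate $\nabla f(x_c)$ at a given point $x_c$.

Breckling et al.\ \cite{Breckling} posed this problem. Their scheme takes $M=4N+1$
readings, $N>n$, returning to $x_c$ between visits to $N$ antipodal pairs at distance
$\delta$. For $T\in C^4$, $f\in C^3$ and $h^3<\delta$, their Theorem~1 bounds the
noise-free error by $C^*(h+\delta^2)$, with a constant that depends on $N$. Their
Theorem~2 adds a term of order $\sigma/(\delta\sqrt N)$ for Gaussian noise of variance
$\sigma^2$. The intensity of an XFEL, however, is random from pulse to pulse. These
theorems do not cover such a beam, and they do not say how small the error could be.

Related work mostly treats additive disturbances. Run orders that cancel polynomial
trends are classical in statistics and metrology \cite{Cox,Yashchuk}, as is switching
faster than a receiver's gain can drift \cite{Dicke}. Kallus \cite{Kallus} chooses
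treatment assignments by their worst-case imbalance over a normed class. Yao and Xie
\cite{YaoXie} recently gave a gradient estimate that is unaffected by affine additive
drift, and whose bias under $C^2$ drift is quadratic in the length of the sampling
window. Randomly perturbed kernel estimates \cite{PolyakTsybakov,Akhavan} tolerate nearly
arbitrary disturbances, and sharp minimax rates for the associated optimization problems
are now known \cite{Zhang,Loginov}. Those bounds use the size of the disturbance rather
than its structure in time. Multiplicative gains are the subject of blind calibration
\cite{BalzanoNowak,LingStrohmer}, from which we borrow the device of solving for
reciprocals to make a bilinear problem linear. The stability results of
\cite{LingStrohmer} concern random sensing matrices, with each gain observed several
times. In \eqref{eq:model} each gain is observed once.

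In this paper we derive the sampling pattern from a model of the amplitude, which need be
neither smooth nor stationary. The model enters through its \emph{widths} $\rho_d$, which
measure how well a $d$-dimensional space of linear filters can suppress the amplitude.
Our main construction turns any such space into a sampling schedule that is stable for
every amplitude bounded below by a positive constant. Together with two lower bounds,
it shows that the smallest worst-case error over a class of positive $C^{p+1}$ functions
satisfies
\begin{equation}\label{eq:main}
c\,\rho_n^{\,p/(p+1)}\ \le\ \Risk\ \le\ C\,\rho_d^{\,p/(p+1)} .
\end{equation}
Here $d=n$ for $p=1$, $d=2n-1$ for $p=2$, and $d=pn$ suffices in general. The constants
depend on neither $M$ nor the model. We prove \eqref{eq:main} for convex models and
deterministic schemes, and for covariance models and arbitrary schemes. We know of no
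earlier bounds of this kind for general amplitude models.

Section~\ref{sec:scheme} constructs the scheme and states its error estimates.
Section~\ref{sec:opt} states the two forms of \eqref{eq:main}. Section~\ref{sec:beams}
evaluates them for smooth and for stationary beams, and Section~\ref{sec:conc} concludes.
The proofs are in the appendices.

\section{Constructing a Differencing Scheme from the Amplitude Model}\label{sec:scheme}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norms,
$\|\cdot\|_1$ for the $\ell_1$ norm, $\one$ for a vector of ones, and
$T=(T_1,\dots,T_M)$. The noise terms $\varsigma_k$ are assumed to be uncorrelated, with
mean zero and variance at most $\sigma^2$. A \emph{filter} is an element of
\[
H=\{w\in\R^M: w\cdot\one=0\},
\]
and $P$ is the orthogonal projection onto $H$. Every filter removes a steady amplitude.
A model of the amplitude supplies a seminorm $|w|_*$ on $H$ that bounds what remains of
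a fluctuating one.

\begin{definition}[Widths of an Amplitude Model]\label{def:width}
For a seminorm $|\cdot|_*$ on $H$ and $1\le d<M$, let
\[
\rho_d=\min_{\substack{V\subset H\\ \dim V=d}}\ \max_{w\in V\setminus\{0\}}
\frac{|w|_*}{\|w\|_1},
\]
where $V$ ranges over linear subspaces.
\end{definition}

The widths are nondecreasing in $d$. Their reciprocals are Bernstein widths in the sense
of approximation theory \cite{Pinkus}.

\begin{definition}[Difference Rule]\label{def:rule}
A difference rule of order $p\ge1$ consists of nodes $z_0,\dots,z_d$ in the closed unit
ball of $\R^n$ and vectors $\eta_0,\dots,\eta_d\in\R^n$ such that
$\sum_iQ(z_i)\eta_i=\nabla Q(0)$ for every polynomial $Q$ of degree at most $p$. We put
$\Gamma=\sum_i\|\eta_i\|$.
\end{definition}

Forward differences have $p=1$ and $d=n$. Central differences have $p=2$ and $d=2n-1$.
Interpolation at $0,1/p,\dots,1$ along each axis gives any order $p$ with $d=pn$. We fix
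a rule throughout and set $f_i=f(x_c+\delta z_i)$. We assume that $f$ is $C^{p+1}$ with
$\|D^{p+1}f\|\le L$ on the closed ball of radius $\delta$ about $x_c$. By Taylor's
theorem,
\begin{equation}\label{eq:taylor}
\Big\|\frac1\delta\sum_{i=0}^d f_i\eta_i-\nabla f(x_c)\Big\|
\le\frac{\Gamma L\delta^p}{(p+1)!}.
\end{equation}
It therefore suffices to recover the values $f_i$ from the readings.

\subsection{The Sampling Schedule}

A filter applied to the readings weights the values $f_i$ by the unknown $T_k$. We need
to visit the nodes in such a way that the resulting linear system is well conditioned
whatever those weights are.

\begin{definition}[Separating Schedule]\label{def:schedule}
Let $V\subset H$ have dimension $d$. A separating schedule for $V$ with constant
$\Lambda$ consists of filters $w^1,\dots,w^d\in V$ and a partition
$I_0,I_1,\dots,I_d$ of $\{1,\dots,M\}$ such that, for $i=1,\dots,d$,
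\[
\|w^i\|_1\le\Lambda,\qquad \sum_{k\in I_i}w^i_k\ge1,\qquad
\sum_{j\ne i}|w^j_k|\le\tfrac12w^i_k\quad\text{for all }k\in I_i .
\]
\end{definition}

Necessarily $\Lambda\ge2$. If $V$ is spanned by filters with disjoint supports, then
$\Lambda=2$ is attained: scale each to $\|w^i\|_1=2$, let $I_i=\{k:w^i_k>0\}$, and let
$I_0$ be the remaining indices. The best filters for a model may overlap heavily, so we
need the following.

\begin{lemma}[Existence of Schedules]\label{lem:schedule}
Every $d$-dimensional subspace of $H$ has a separating schedule with constant
$\Lambda_d=8d^3(1+24d^{5/2})^d$, whatever the value of $M$.
\end{lemma}

\subsection{The Estimate and Its Accuracy}

\begin{definition}[Gradient Estimate]\label{def:estimate}
Given a separating schedule, sample at $x_k=x_c+\delta z_i$ for $k\in I_i$, and form
\[
Y_i=\sum_{k\in I_i}G_k\,(w^1_k,\dots,w^d_k)\in\R^d,\qquad i=0,\dots,d.
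\]
Put $\hat q_0=1$, and let $(\hat q_1,\dots,\hat q_d)$ minimize
$\|\sum_{i=0}^d\hat q_iY_i\|_1$. The minimum is taken over $\R^d$ for the
\emph{unconstrained} estimate, and over $[1/2,2]^d$ for the \emph{constrained} estimate.
Then set
\[
\hat f_i=\frac{1}{\hat q_iM\mu_T}\sum_{j=0}^d\hat q_j\sum_{k\in I_j}G_k,
\qquad
\hat g=\frac1\delta\sum_{i=0}^d\hat f_i\,\eta_i .
\]
\end{definition}

The number $\hat q_i$ estimates $f_0/f_i$. Indeed, noise-free readings rescaled by these
ratios equal $f_0T$, which the filters nearly annihilate. Finding $\hat q$ takes one
$d\times d$ linear system, or one linear program of similar size.

\begin{theorem}[Noise-Free Error for an Arbitrary Positive Amplitude]\label{thm:free}
Let $\varsigma=0$, let $T_k\ge\tau>0$ for all $k$, and let $f_i\ne0$ for all $i$. Suppose
that
\[
\varepsilon:=\frac1\tau\sum_{j=1}^d|w^j\cdot T|\le\frac14 .
\]
Then the unconstrained estimate is well defined, $|\hat f_i-f_i|\le4\varepsilon|f_i|$ for
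all $i$, and
\[
\|\hat g-\nabla f(x_c)\|\le
\Gamma\Big(\frac{L\delta^p}{(p+1)!}+\frac{4\varepsilon\max_i|f_i|}{\delta}\Big).
\]
\end{theorem}

The next result allows both noise and a random amplitude. Neither has to be small.

\begin{theorem}[Error for a Random Amplitude with Noise]\label{thm:noisy}
Let $T_k\ge\tau>0$ almost surely for all $k$. Let $f_0\neq0$ and $1/2\le f_i/f_0\le2$ for
all $i$. Take a separating schedule for $V$ with constant $\Lambda$, and suppose that
\begin{equation}\label{eq:leak}
E\big[(w\cdot T)^2\big]+\sigma^2\|w\|^2\le\rho^2\|w\|_1^2\qquad\text{for all }w\in V.
\end{equation}
Then the constrained estimate satisfies
\[
\big(E\|\hat g-\nabla f(x_c)\|^2\big)^{1/2}\le
\frac{\Gamma L\delta^p}{(p+1)!}
+\Gamma d\Lambda\big(8|f_0|+18\sqrt{d+1}\big)\frac{\rho}{\tau\delta}.
\]
Suppose in addition that $T$ is deterministic and the noise is i.i.d.\ Gaussian, and let
$\nu\in(0,1)$. Then, with probability at least $1-\nu$, the error
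$\|\hat g-\nabla f(x_c)\|$ obeys the same bound with the second term multiplied by
$1+\sqrt{2\log(1/\nu)}$.
\end{theorem}

The hypotheses on the $f_i$ in both theorems hold for small $\delta$ when
$f(x_c)\neq0$.

\begin{remark}[Zeros of $f$]\label{rem:zeros}
Without noise, the readings reveal whether some $f_i$ vanishes. In that case
$|f_j|\le2\delta\sup\|\nabla f\|$ for all $j$, and we may simply take
$\hat f_j=G_k/\mu_T$ for any $k\in I_j$. (No $I_j$ is empty; see
Lemma~\ref{lem:dominance}.) By \eqref{eq:taylor}, the error is then
$O(\delta^p+\max_k|T_k/\mu_T-1|)$. For a $C^1$ amplitude and $p=2$ this is
$O(\delta^2+Mh)$, so the order obtained in \cite{Breckling} is retained.
\end{remark}

\section{Optimality of the Scheme}\label{sec:opt}

We now compare Definition~\ref{def:estimate} with all other ways of spending $M$
readings. A \emph{scheme} knows the model and $\mu_T$. It chooses each $x_k\in\R^n$, and
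finally $\hat g$, as a measurable function of the earlier readings. A \emph{randomized}
scheme may also use a random seed that is independent of $(T,\varsigma)$. The
transmission ranges over
\[
\F_p=\big\{f\in C^{p+1}(\R^n):\ \tfrac34\le f\le\tfrac32,\ \
\|D^jf\|\le1\text{ for }1\le j\le p+1\big\}.
\]
From here on, $c$ and $C$ are positive constants that depend only on $n$, $p$ and the
difference rule, unless stated otherwise.

\subsection{Amplitudes in a Convex Set}

Let $\Z\subset H\cap[-1/2,1/2]^M$ be nonempty, compact, convex and symmetric about the
origin. The model is $T\in\one+\Z$ and $\varsigma=0$, with seminorm
$|w|_*=\max_{Z\in\Z}|w\cdot Z|$. Let $\Risk(\Z)$ be the infimum, over deterministic
schemes, of the supremum of $\|\hat g-\nabla f(x_c)\|$ over $f\in\F_p$ and
$T\in\one+\Z$.

\begin{theorem}[Minimax Error for Convex Models]\label{thm:convex}
For every such $\Z$ with $M>d$,
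\[
c\,\rho_n^{\,p/(p+1)}\le\Risk(\Z)\le C\rho_d^{\,p/(p+1)} .
\]
\end{theorem}

\subsection{Amplitudes with a Covariance Bound}

Let $K$ be a symmetric positive definite $M\times M$ matrix with $K_{kk}\le1$ for all
$k$, and put $|w|_*^2=w^\top Kw$. The model consists of all laws of $(T,\varsigma)$, with
any noise level $\sigma\ge0$, such that $T\in[1/2,3/2]^M$ and
\begin{equation}\label{eq:cov}
E\big[(w\cdot T)^2\big]+\sigma^2\|w\|^2\le w^\top Kw\qquad\text{for all }w\in H.
\end{equation}
Thus $K$ bounds the combined fluctuation of the beam and the detector. Let $\Risk(K)$ be
the infimum, over randomized schemes, of the supremum of
$(E\|\hat g-\nabla f(x_c)\|^2)^{1/2}$ over $f\in\F_p$ and these laws.

\begin{theorem}[Minimax Error for Covariance Models]\label{thm:cov}
For every such $K$ with $M\ge\max(2n,d+1)$,
\[
c\,\rho_n^{\,p/(p+1)}\le\Risk(K)\le C\rho_d^{\,p/(p+1)} .
\]
The lower bound holds already for the laws with $\varsigma=0$ and $\mu_T=1$.
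\end{theorem}

In both theorems the upper bound comes from the constrained estimate, whose sample
positions are fixed in advance. We have $d=n$ when $p=1$, and also when $p=2$ and $n=1$.
In these cases the minimax error is determined up to constants for every model. In
particular, for covariance models neither adaptivity nor randomization then gains more
than a constant factor.

\section{Application to Smooth and Stationary Beams}\label{sec:beams}

\subsection{Smooth Intensities}

We first return to the setting of \cite{Breckling}, where $T_k=T(t_k)$ for a smooth
function $T$. The filters needed here are the classical ones that cancel polynomial
trends \cite{Cox,Yashchuk}. In this subsection the constants may also depend on $s$.

\begin{corollary}[Smooth Amplitudes]\label{cor:smooth}
Let $s\ge1$ be an integer and $M\ge d+s$. Let $T\in C^s$ satisfy $T\ge\tau>0$ and
$|T^{(s)}|\le B$.
\begin{enumerate}
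\item[(a)] There is a $d$-dimensional space $V$, depending only on $d$, $s$ and $M$, for
which \eqref{eq:leak} holds with $\rho=C(Bh^s+\sigma/\sqrt M)$.
\item[(b)] If $\varsigma=0$, no $f_i$ vanishes, and $Bh^s\le c\tau$, then the
unconstrained estimate built on $V$ by Lemma~\ref{lem:schedule} satisfies
\[
\|\hat g-\nabla f(x_c)\|\le C\Big(L\delta^p+\frac{Bh^s\max_i|f_i|}{\tau\delta}\Big).
\]
\item[(c)] Over $f\in\F_p$ and these amplitudes with $\tau=1/2$, every deterministic
scheme has noise-free worst-case error at least $c\min(1,Bh^s)^{p/(p+1)}$.
\end{enumerate}
\end{corollary}

Take $s=4$ and central differences. The budget $M=4N+1$ of \cite{Breckling} exceeds the
$2n+3$ readings required, and part (b) gives $O(\delta^2+h^4/\delta)$ uniformly in $N$.
Under their condition $h^3<\delta$, this is at most their order $h+\delta^2$. At
$\delta=h^{4/3}$ it is $O(h^{8/3})$, and by part (c) no deterministic scheme has a better
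exponent.

A sharper model gives more. The test amplitude $1+\frac34\cos2\pi t$ of \cite{Breckling}
is annihilated by every filter orthogonal to the vectors $(\cos2\pi t_k)_k$ and
$(\sin2\pi t_k)_k$. If the frequency is known and $M\ge d+3$, Theorem~\ref{thm:free}
therefore applies with $\varepsilon=0$ at every time step $h$.

\subsection{Stationary Intensities}

Let $S\ge0$ be an even, $2\pi$-periodic spectral density with
$0<\frac1{2\pi}\int_{-\pi}^\pi S\le1$. Let $K_M$ be the $M\times M$ matrix with entries
\[
(K_M)_{jk}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm{i}(j-k)\omega}S(\omega)\,d\omega .
\]
The time step is now fixed, and the number of readings grows.

\begin{corollary}[Stationary Amplitudes]\label{cor:stationary}
Let $M\ge\max(2n,d+1)$.
\begin{enumerate}
\item[(a)] For every $S$, there is a schedule with $dM$ readings and $\Lambda=2$ whose
constrained estimate, at a suitable radius, has worst-case root mean square error at most
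$C\,\Risk(K_M)$ in the model $K_{dM}$.
\item[(b)] If $S$ is continuous and $S_*=\min S>0$, then for all $M\ge M_0(S,d)$,
\[
c\,(S_*/M)^{p/(2p+2)}\le\Risk(K_M)\le C\,(S_*/M)^{p/(2p+2)} .
\]
\item[(c)] If $S$ is the indicator of $[-\alpha,\alpha]$ on $[-\pi,\pi]$, with
$0<\alpha<\pi$, then
\[
\lim_{M\to\infty}\Risk(K_M)^{1/M}=\big(\tan(\alpha/4)\big)^{p/(p+1)} .
\]
\end{enumerate}
\end{corollary}

Part (b) covers beams with independent pulse-to-pulse fluctuations on top of slower
variation. Its exponent is the familiar one for white noise
\cite{PolyakTsybakov,Akhavan}. The point is that the error is governed by the minimum of
the spectrum, which can be far below the variance. Part (c) concerns a band-limited beam
sampled above the Nyquist rate. This is an idealized model, since \eqref{eq:cov} then
leaves room only for exponentially small detector noise.

\section{Conclusions}\label{sec:conc}

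Amplitude correction does not require a smooth beam. It requires filters that suppress
the amplitude, and Lemma~\ref{lem:schedule} converts any sufficiently large space of them
into a stable sampling schedule. Theorems~\ref{thm:convex} and~\ref{thm:cov} give a
converse: if the gradient can be estimated accurately, then $n$ independent filters of
this kind exist.

The results have several limits. For $p\ge2$ the two sides of \eqref{eq:main} generally
involve different widths, and we have not closed this gap for arbitrary models. The
constant $\Lambda_d$ grows quickly with $d$, although it can be replaced by $2$ for
filters with disjoint supports; we claim no improvement in the dependence on the
dimension. The amplitude model must be known, and with noise the transmission must stay
away from zero on the stencil. Finally, the scheme has not been tested on beamline data.

\begin{thebibliography}{99}
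\small

\bibitem{Breckling} S.~Breckling, L.~E.~Dresselhaus-Marais, B.~Kozioziemski, et al.,
An online, dynamic amplitude-correcting gradient estimation technique to align X-ray
focusing optics, arXiv:2208.11250 (2022).

\bibitem{Cox} D.~R.~Cox, Some systematic experimental designs,
Biometrika \textbf{38}, 312 (1951).

\bibitem{Yashchuk} V.~V.~Yashchuk, Optimal measurement strategies for effective
suppression of drift errors, Rev.\ Sci.\ Instrum.\ \textbf{80}, 115101 (2009).

\bibitem{Dicke} R.~H.~Dicke, The measurement of thermal radiation at microwave
frequencies, Rev.\ Sci.\ Instrum.\ \textbf{17}, 268 (1946).

\bibitem{Kallus} N.~Kallus, Optimal a priori balance in the design of controlled
experiments, J.\ R.\ Stat.\ Soc.\ B \textbf{80}, 85 (2018).

\bibitem{YaoXie} H.~Yao, P.~Xie, TOBYQA: a time-augmented model-based method for
derivative-free optimization under noise and temporal drift, arXiv:2608.18124 (2026).

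\bibitem{PolyakTsybakov} B.~T.~Polyak, A.~B.~Tsybakov, Optimal order of accuracy of
search algorithms in stochastic optimization, Probl.\ Inf.\ Transm.\ \textbf{26}, 126
(1990).

\bibitem{Akhavan} A.~Akhavan, E.~Chzhen, M.~Pontil, A.~B.~Tsybakov, Gradient-free
optimization of highly smooth functions: improved analysis and a new algorithm,
arXiv:2306.02159 (2023).

\bibitem{Zhang} H.~Zhang, W.~Wu, C.~Zhang, et al., Sharp minimax rates for highly smooth
strongly convex zeroth-order optimization, arXiv:2610.00276 (2026).

\bibitem{Loginov} T.~Loginov, D.~Dvinskikh, N.~Tupitsa, et al., Minimax oracle call
complexity, rounds and admissible noise in zeroth-order optimization of highly smooth
functions, arXiv:2610.05517 (2026).

\bibitem{BalzanoNowak} L.~Balzano, R.~Nowak, Blind calibration of sensor networks,
Proc.\ IPSN, 79 (2007).

\bibitem{LingStrohmer} S.~Ling, T.~Strohmer, Self-calibration and bilinear inverse
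problems via linear least squares, SIAM J.\ Imaging Sci.\ \textbf{11}, 252 (2018).

\bibitem{Pinkus} A.~Pinkus, \emph{$n$-Widths in Approximation Theory} (Springer, 1985).

\bibitem{LT} J.~Lindenstrauss, L.~Tzafriri, \emph{Classical Banach Spaces I}
(Springer, 1977).

\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, \emph{Concentration Inequalities}
(Oxford University Press, 2013).

\bibitem{MR} C.~A.~Micchelli, T.~J.~Rivlin, A survey of optimal recovery, in
\emph{Optimal Estimation in Approximation Theory} (Plenum, 1977).

\bibitem{GillLevit} R.~D.~Gill, B.~Y.~Levit, Applications of the van Trees inequality:
a Bayesian Cram\'er--Rao bound, Bernoulli \textbf{1}, 59 (1995).

\bibitem{BL} H.~J.~Brascamp, E.~H.~Lieb, On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with
an application to the diffusion equation, J.\ Funct.\ Anal.\ \textbf{22}, 366 (1976).

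\bibitem{Prekopa} A.~Pr\'ekopa, On logarithmic concave measures and functions,
Acta Sci.\ Math.\ (Szeged) \textbf{34}, 335 (1973).

\bibitem{Slepian} D.~Slepian, Prolate spheroidal wave functions, Fourier analysis, and
uncertainty V: the discrete case, Bell Syst.\ Tech.\ J.\ \textbf{57}, 1371 (1978).

\bibitem{Barnett} A.~H.~Barnett, How exponentially ill-conditioned are contiguous
submatrices of the Fourier matrix?, arXiv:2004.09643 (2020).

\end{thebibliography}

\appendix

\section{Accuracy Estimates}\label{app:upper}

We begin with the schedule. The idea is to group the sampling times by the direction in
which the filters respond to them, and to keep $d$ groups that are both heavy and well
separated.

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
By Auerbach's lemma \cite{LT}, the space $V$ has a basis $b^1,\dots,b^d$ with
$\|b^i\|_1=1$ and $\|\sum_ia_ib^i\|_1\ge\max_i|a_i|$ for all $a\in\R^d$. Put
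$r_k=(b^1_k,\dots,b^d_k)$ and $m_k=\|r_k\|$. Then
\begin{equation}\label{eq:auerbach}
\sum_km_k\le d,\qquad \sum_k|a\cdot r_k|\ge\frac{\|a\|}{\sqrt d}\quad(a\in\R^d).
\end{equation}

Let $\Delta=1/(6d^{5/2})$ and $J=(1+4/\Delta)^d$. By the usual volume bound, the unit
sphere of $\R^d$ has a $\Delta/2$-net of at most $J$ points. It can therefore be
partitioned into at most $J$ cells of diameter at most $\Delta$. Group the indices $k$
with $r_k\ne0$ according to the cell that contains $r_k/m_k$. For a nonempty group $I$,
set
\[
m_I=\sum_{k\in I}m_k,\qquad u_I=\frac1{m_I}\sum_{k\in I}r_k .
\]
Since $u_I$ is a convex combination of points of one cell,
\begin{equation}\label{eq:cell}
\|r_k-m_ku_I\|\le\Delta m_k\qquad(k\in I).
\end{equation}

Call $I$ heavy if $m_I\ge m_*:=1/(4J\sqrt d)$. The other groups have total mass at most
$1/(4\sqrt d)$, so by \eqref{eq:auerbach} a heavy group exists. For a unit vector $a$,
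\eqref{eq:auerbach} and \eqref{eq:cell} give
\[
\frac1{\sqrt d}\le\frac1{4\sqrt d}+d\Delta+d\max_{I\text{ heavy}}|a\cdot u_I| .
\]
Because $d\Delta\le1/(4\sqrt d)$, we conclude that
\begin{equation}\label{eq:heavy}
\max_{I\text{ heavy}}|a\cdot u_I|\ge\frac{\|a\|}{2d^{3/2}}\qquad(a\in\R^d).
\end{equation}

In particular, the vectors $u_I$ of the heavy groups span $\R^d$. Choose heavy groups
$I_1,\dots,I_d$ that maximize $|\det(u_{I_1},\dots,u_{I_d})|$, and let $I_0$ consist of
all other indices. Let $a^1,\dots,a^d$ be the dual basis, so that $a^j\cdot u_{I_i}$ is
$1$ for $i=j$ and $0$ otherwise. Replacing $u_{I_j}$ by $u_I$ multiplies the determinant
by $a^j\cdot u_I$. Hence $|a^j\cdot u_I|\le1$ for every heavy $I$, and \eqref{eq:heavy}
yields $\|a^j\|\le2d^{3/2}$.

Define $w^j\in V$ by $w^j_k=a^j\cdot r_k/m_*$. Then
\[
\|w^j\|_1\le\frac{2d^{5/2}}{m_*}=8d^3J=\Lambda_d,\qquad
\sum_{k\in I_j}w^j_k=\frac{m_{I_j}}{m_*}\ge1 .
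\]
For $k\in I_i$ with $i\ge1$, \eqref{eq:cell} gives
$|m_*w^j_k-m_k\,a^j\cdot u_{I_i}|\le2d^{3/2}\Delta m_k=m_k/(3d)$. Therefore
$m_*w^i_k\ge2m_k/3$ and $m_*\sum_{j\ne i}|w^j_k|\le m_k/3$, which is the last condition
of Definition~\ref{def:schedule}.
\end{proof}

Next we show that a separating schedule is stable for every positive amplitude.

\begin{lemma}[Diagonal Dominance]\label{lem:dominance}
Let $T_k\ge\tau>0$ for all $k$. Put $v_i=\sum_{k\in I_i}T_k(w^1_k,\dots,w^d_k)$ and
$D=\sum_j|w^j\cdot T|$. Then $v_1,\dots,v_d$ is a basis of $\R^d$, and
$\|\sum_{i=0}^dv_i\|_1=D$. Moreover, every $y=(1,y_1,\dots,y_d)$ satisfies
\begin{equation}\label{eq:stab}
\|y-\one\|_1\le\frac2\tau\Big(D+\Big\|\sum_{i=0}^dy_iv_i\Big\|_1\Big).
\end{equation}
None of the sets $I_0,\dots,I_d$ is empty.
\end{lemma}

\begin{proof}
Write $v_i(j)$ for the coordinates of $v_i$. For $i\ge1$,
Definition~\ref{def:schedule} gives $v_i(i)\ge\tau$ and
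$\sum_{j\ne i}|v_i(j)|\le v_i(i)/2$. Hence, for $a\in\R^d$,
\[
\Big\|\sum_{i=1}^da_iv_i\Big\|_1
\ge\sum_{i=1}^d|a_i|\Big(v_i(i)-\sum_{j\ne i}|v_i(j)|\Big)\ge\frac\tau2\|a\|_1 .
\]
So $v_1,\dots,v_d$ is a basis. The $j$th coordinate of $\sum_{i=0}^dv_i$ is
$w^j\cdot T$, which gives the formula for $D$. Taking $a_i=y_i-1$ proves
\eqref{eq:stab}. The sets $I_1,\dots,I_d$ are nonempty by definition. For $T=\one$ we
have $v_0=-\sum_{i\ge1}v_i\ne0$, so $I_0$ is nonempty as well.
\end{proof}

The two error estimates share some notation. Let
\[
y_i=\frac{\hat q_if_i}{f_0},\qquad
\bar y=\frac1{M\mu_T}\sum_{j=0}^dy_j\sum_{k\in I_j}T_k,\qquad
\zeta=\frac1{M\mu_T}\sum_{j=0}^d\hat q_j\sum_{k\in I_j}\varsigma_k .
\]
Then $y_0=1$, and $\bar y$ is a convex combination of the $y_j$. From this and
Definition~\ref{def:estimate},
\begin{equation}\label{eq:identity}
\hat q_i(\hat f_i-f_i)=f_0(\bar y-y_i)+\zeta,\qquad
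|\bar y-y_i|\le\max_j|y_j-y_i|\le\|y-\one\|_1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Here $Y_i=f_iv_i$, so $Y_1,\dots,Y_d$ is a basis. The minimizer $\hat q$ is therefore the
unique solution of $\sum_i\hat q_iY_i=0$, that is, of $\sum_iy_iv_i=0$. By
\eqref{eq:stab}, $\|y-\one\|_1\le2\varepsilon\le1/2$. Thus $y_i\ge1/2$ and
$\hat q_i\ne0$. Since $\zeta=0$, \eqref{eq:identity} gives
\[
|\hat f_i-f_i|=|f_i|\,\frac{|\bar y-y_i|}{y_i}\le4\varepsilon|f_i| .
\]
Combining this with \eqref{eq:taylor} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Put
\[
\N_1=\sum_{i=0}^d\sum_{j=1}^d\Big|\sum_{k\in I_i}w^j_k\varsigma_k\Big|
=\sum_{i=0}^d\|Y_i-f_iv_i\|_1,\qquad
\N_0=\frac1M\sum_{i=0}^d\Big|\sum_{k\in I_i}\varsigma_k\Big| .
\]
The true ratios $q_i=f_0/f_i$ lie in $[1/2,2]$, as do the $\hat q_i$. The minimality of
$\hat q$ therefore gives
\[
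|f_0|\Big\|\sum_iy_iv_i\Big\|_1
\le\Big\|\sum_i\hat q_iY_i\Big\|_1+2\N_1
\le\Big\|\sum_iq_iY_i\Big\|_1+2\N_1
\le|f_0|D+4\N_1 .
\]
By \eqref{eq:stab}, $|f_0|\,\|y-\one\|_1\le(4|f_0|D+8\N_1)/\tau$. Also
$|\zeta|\le2\N_0/\tau$ and $\hat q_i\ge1/2$. So \eqref{eq:identity} shows that, for every
outcome,
\begin{equation}\label{eq:pathwise}
\max_i|\hat f_i-f_i|\le\frac{8|f_0|D+\N}{\tau},\qquad \N:=16\N_1+4\N_0 .
\end{equation}

We now take $L^2$ norms. Hypothesis \eqref{eq:leak} gives $\|D\|_{L^2}\le d\Lambda\rho$
and $\sigma\|w^j\|\le\Lambda\rho$. It also gives $\sigma/\sqrt M\le\rho$, because
$\|w\|_1\le\sqrt M\|w\|$. The noise is uncorrelated, so the Minkowski and Cauchy--Schwarz
inequalities yield
\[
\|\N_1\|_{L^2}\le\sqrt{d+1}\sum_j\sigma\|w^j\|\le d\Lambda\rho\sqrt{d+1},\qquad
\|\N_0\|_{L^2}\le\sigma\sqrt{\frac{d+1}M}\le\rho\sqrt{d+1}.
\]
Since $\Lambda\ge2$, we get $\|\N\|_{L^2}\le18d\Lambda\rho\sqrt{d+1}$. The first claim
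follows from \eqref{eq:pathwise} and \eqref{eq:taylor}.

For the second claim, $D\le d\Lambda\rho$ is deterministic, and we may assume that the
noise has variance exactly $\sigma^2>0$. The quantity $\N$ is a seminorm of $\varsigma$,
bounded by $(16\sum_j\|w^j\|+4/\sqrt M)\|\varsigma\|$. It is therefore an
$18d\Lambda\rho$-Lipschitz function of the standard Gaussian vector $\varsigma/\sigma$.
An $\ell$-Lipschitz function of such a vector exceeds its mean by more than
$\ell\sqrt{2\log(1/\nu)}$ with probability at most $\nu$ \cite[Theorem~5.6]{BLM}. Insert
this bound in \eqref{eq:pathwise}.
\end{proof}

The upper bounds in Theorems~\ref{thm:convex} and~\ref{thm:cov} now follow. Take a space
$V$ that attains $\rho_d$, with the schedule from Lemma~\ref{lem:schedule}. Every
$f\in\F_p$ satisfies the hypotheses of Theorem~\ref{thm:noisy} for all $\delta>0$, with
$L=1$ and $|f_0|\le3/2$, and we may take $\tau=1/2$ and $\rho=\rho_d$. The error is at
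most $C(\delta^p+\rho_d/\delta)$. Choose $\delta=\rho_d^{1/(p+1)}$, or let $\delta\to0$ if
$\rho_d=0$.

\section{Lower Bounds}\label{app:lower}

Both lower bounds use the same family of transmissions. Fix a smooth, compactly supported
map $\phi\colon\R^n\to\R^n$ with $\|\phi\|\le1$ and $\phi(x)=x$ near the origin. For
$\theta\in\R^n$ and $A>0$, set
\[
u(x)=\phi\Big(\frac{x-x_c}\delta\Big),\qquad
f_{A,\theta}(x)=\frac{A}{1-\theta\cdot u(x)},\qquad\text{so that}\quad
\nabla f_{A,\theta}(x_c)=\frac{A\theta}\delta .
\]
If $\|\theta\|\le1/8$, the chain rule gives
$\|D^jf_{A,\theta}\|\le CA\|\theta\|\delta^{-j}$ for $1\le j\le p+1$. Hence there is
$c_0=c_0(n,p)\in(0,1/8]$ such that
\begin{equation}\label{eq:member}
f_{A,\theta}\in\F_p\quad\text{whenever}\quad
0<\delta\le1,\quad\|\theta\|\le c_0\delta^{p+1},\quad\tfrac78\le A\le\tfrac98 .
\end{equation}

The first proof follows the usual pattern of optimal recovery \cite{MR}: duality produces
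two instances that give the same data.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:convex}]
We have $\rho_n\le1/2$, and we may assume $\rho_n>0$. Put $R=\rho_n/(2\sqrt n)$ and
$\delta=R^{1/(p+1)}$. Run the scheme with $\mu_T=1$ and all readings equal to $1$. Let
$x_1,\dots,x_M$ be the positions it chooses, and let $U$ be the $M\times n$ matrix with
rows $u(x_k)$.

We claim that $PU\theta\in\Z$ for some $\theta$ with $\|\theta\|=R$. Suppose not. Since
$\Z$ is convex and contains $0$, it then misses each affine set
$\{PU\theta:\theta_i=R\}$. As $\Z$ is compact, some $w^i\in H$ satisfies
\[
\max_{Z\in\Z}w^i\cdot Z<\inf\{w^i\cdot U\theta:\theta_i=R\}.
\]
A linear function that is bounded below on an affine set is constant on it. Here the
constant is positive, and we scale $w^i$ so that it equals $R$. Then $U^\top w^i$ is the
$i$th coordinate vector, and $|w^i|_*\le R$. The rows of $U$ have norm at most $1$, so
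$w=\sum_{i=1}^na_iw^i$ satisfies
\[
\|w\|_1\ge\|U^\top w\|=\|a\|,\qquad |w|_*\le R\sqrt n\,\|a\| .
\]
The $w^i$ thus span an $n$-dimensional space that witnesses
$\rho_n\le R\sqrt n=\rho_n/2$. This contradiction proves the claim.

With this $\theta$, let $A_\pm$ be the mean of the entries of $\one\mp c_0U\theta$. Then
$A_\pm\in[7/8,9/8]$ and $A_++A_-=2$. Define
\[
T^\pm=\frac{\one\mp c_0U\theta}{A_\pm}=\one\mp\frac{c_0}{A_\pm}PU\theta\in\one+\Z,
\qquad f^\pm=f_{A_\pm,\,\pm c_0\theta} .
\]
By \eqref{eq:member}, $f^\pm\in\F_p$. Since $T^\pm_kf^\pm(x_k)=1$ for all $k$, the scheme
returns the same answer on both instances. The two gradients are $2c_0R/\delta$ apart, so
one of the errors is at least $c_0R^{p/(p+1)}$.
\end{proof}

Against a randomized scheme, the amplitude must be chosen before the positions are known.
We first show that every choice of positions leaves one direction poorly observed. Let
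$K_H$ be the restriction of $PKP$ to $H$. It is positive definite, and $\rho_n>0$.

\begin{lemma}[A Poorly Observed Direction]\label{lem:weak}
In the setting of Theorem~\ref{thm:cov}, the following hold.
\begin{enumerate}
\item[(a)] For every $M\times n$ matrix $U$ with rows of norm at most $1$, the smallest
eigenvalue of $\mathcal I=(PU)^\top K_H^{-1}PU$ is at most $\rho_n^{-2}$.
\item[(b)] $\rho_n^2\le\min(1,4n/M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that the smallest eigenvalue $\lambda$ is positive. The filters
$w=K_H^{-1}PUa$, $a\in\R^n$, then form an $n$-dimensional space. They satisfy
$\|w\|_1\ge\|U^\top w\|=\|\mathcal Ia\|$ and
$|w|_*^2=a^\top\mathcal Ia\le\|\mathcal Ia\|^2/\lambda$. Hence $\rho_n^2\le1/\lambda$.

(b) Let $m=\lfloor M/(2n)\rfloor$, so that $m\ge\max(1,M/(4n))$. Choose $n$ disjoint
blocks of indices, each consisting of $m$ pairs. On one block, put the entries
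$\pm(1,-1)$ on each pair, with independent uniform signs. The resulting filter has
$\|w\|_1=2m$, and $E|w|_*^2\le4m$ because $|K_{jk}|\le1$. Some choice of signs thus gives
$|w|_*\le\|w\|_1/\sqrt m$. Choose such a filter on every block. Their supports are
disjoint, so the triangle inequality extends this bound to their span.
\end{proof}

The direction in (a) depends on the data. We therefore use a version of the van Trees
argument \cite{GillLevit} in which the direction of differentiation is chosen after the
readings are known. We also need two published facts.
\begin{enumerate}
\item[(F1)] If a probability density is proportional to a Gaussian density times a
log-concave function, then the variance of each linear functional is at most its variance
under the Gaussian \cite[Theorem~5.1]{BL}.
\item[(F2)] The marginals of an integrable log-concave function are log-concave
\cite{Prekopa}.
\end{enumerate}

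\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cov}]
\emph{Step 1: a random instance.}
Let $\chi(t)=\max(1-t^2,0)^3$. This function is $C^2$ and log-concave, and it vanishes
together with its first two derivatives for $|t|\ge1$. On $(-1,1)$ put $\psi=-\log\chi$.
Then $\psi''(t)=6(1+t^2)/(1-t^2)^2$ increases with $|t|$, and
\begin{equation}\label{eq:chi}
\frac{\int\psi''\chi}{\int\chi}=\frac{48/5}{32/35}<11 .
\end{equation}
Set $\gamma=1/(20n)$, $\delta=\rho_n^{1/(p+1)}$ and $b=\kappa\rho_n$, where
$0<\kappa\le c_0/\sqrt n$ will be fixed in Step 3. By Lemma~\ref{lem:weak}(b),
$\delta\le1$. Draw independent random elements $\theta\in\R^n$, $\xi\in\R$ and $Z\in H$
with densities proportional to
\[
\prod_{i=1}^n\chi(\theta_i/b),\qquad \chi(\xi),\qquad
\exp\big(-\tfrac12Z^\top K_H^{-1}Z\big)\prod_{k=1}^M\chi(2Z_k),
\]
respectively. Put
\[
A=1+\gamma(1+\xi),\qquad f=f_{A,\theta},\qquad T=\one+Z/A,\qquad\varsigma=0 .
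\]
We have $1\le A\le1+2\gamma\le9/8$ and $\|\theta\|\le b\sqrt n$, so $f\in\F_p$ by
\eqref{eq:member}. Also $T\in[1/2,3/2]^M$ and $\mu_T=1$. The law of $Z$ is symmetric, so
(F1) gives $E(w\cdot Z)^2\le w^\top Kw$ for $w\in H$. For each fixed $(A,\theta)$, the law
of $T$ therefore satisfies \eqref{eq:cov}. It suffices to bound the mean square error
averaged over $(A,\theta)$ from below. By conditioning on the seed, we may assume that
the scheme is deterministic.

By (F2), the density of $2Z_k$ is $\chi$ times an even log-concave function. That factor
is nonincreasing in $|t|$, whereas $\psi''$ is increasing in $|t|$. Chebyshev's
association inequality and \eqref{eq:chi} give the last of the bounds
\begin{equation}\label{eq:moments}
E\psi''(\theta_i/b)\le11,\qquad E\psi''(\xi)\le11,\qquad E\psi''(2Z_k)\le11,
\end{equation}
and the first two are \eqref{eq:chi} itself.

\emph{Step 2: the posterior.}
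Let $X=A\one+Z$. Then $A=\one\cdot X/M$, $\xi$ and $Z=PX$ are affine functions of $X$.
The vector $X$ is independent of $\theta$, and its density $\pi_X$ on $\R^M$ is
proportional to the product of the densities of $\xi$ and $Z$. The readings satisfy
\[
X_k=q_kG_k,\qquad q_k:=1-\theta\cdot u(x_k)\in[\tfrac78,\tfrac98],
\]
so $0<G_k\le2$. The position $x_k$ is a function of $G_1,\dots,G_{k-1}$. Substituting one
coordinate at a time shows that, given $\theta$, the vector $G$ has density
$\pi_X(q_1G_1,\dots,q_MG_M)\prod_kq_k$.

Now fix $G$, and with it the positions. Then each $q_k$, and hence $X$, $\xi$ and $Z$, is
an affine function of $\theta$. Where it is positive, the posterior density of $\theta$ is
$\pi_G=e^{-\Phi}$, with
\[
\Phi=\sum_i\psi(\theta_i/b)+\psi(\xi)+\tfrac12Z^\top K_H^{-1}Z
+\sum_k\psi(2Z_k)-\sum_k\log q_k+\text{const}.
\]
As a function on $\R^n$, $\pi_G$ is $C^2$ and compactly supported. Wherever it vanishes,
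one of its factors $\chi$ vanishes, and so its first two derivatives vanish too.

\emph{Step 3: curvature in one direction.}
Apply Lemma~\ref{lem:weak}(a) to the matrix $U$ with rows $G_ku(x_k)/2$. Let $e=e(G)$ be
a measurably chosen unit eigenvector for the smallest eigenvalue, and let $\partial$
denote differentiation with respect to $\theta$ along $e$. Then $\partial X=-2Ue$, so
\[
|\partial X_k|\le2,\qquad|\partial\xi|\le\frac2\gamma,\qquad|\partial Z_k|\le4,\qquad
(\partial Z)^\top K_H^{-1}\partial Z\le\frac4{\rho_n^2}.
\]
Moreover $-\partial^2\log q_k\le q_k^{-2}\le2$. Consequently
\[
\partial^2\Phi\le\frac1{b^2}\sum_i\psi''(\theta_i/b)+\frac4{\gamma^2}\psi''(\xi)
+\frac4{\rho_n^2}+64\sum_k\psi''(2Z_k)+2M .
\]
The right side does not involve $e$. Taking the expectation over all the randomness and
using \eqref{eq:moments}, we find
\[
E\,\partial^2\Phi\le\frac{11n}{b^2}+\frac{44}{\gamma^2}+\frac4{\rho_n^2}+706M .
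\]
By Lemma~\ref{lem:weak}(b), the last three terms sum to at most $C\rho_n^{-2}$. We may
therefore fix $\kappa=\kappa(n,p)$ so small that $E\,\partial^2\Phi\le12n/b^2$.

\emph{Step 4: conclusion.}
Let $\hat\theta=\delta\hat g$, which is a function of $G$. For fixed $G$, the integrals of
$\partial\big(e\cdot(\theta-\hat\theta)\,\pi_G\big)$ and of $\partial^2\pi_G$ over $\R^n$
are zero. These two identities read
\[
E\big[e\cdot(\theta-\hat\theta)\,\partial\Phi\mid G\big]=1,\qquad
E\big[(\partial\Phi)^2\mid G\big]=E\big[\partial^2\Phi\mid G\big],
\]
where the last expectation is finite because $\psi''\chi$ is bounded. Averaging over $G$
and applying the Cauchy--Schwarz inequality gives
$E\|\theta-\hat\theta\|^2\ge b^2/(12n)$. Finally, $\delta\nabla f(x_c)=A\theta$ and
$\|A\theta-\theta\|\le2\gamma b\sqrt n=b/(10\sqrt n)$. Hence
\[
\big(E\|\hat g-\nabla f(x_c)\|^2\big)^{1/2}
\ge\frac1\delta\Big(\frac b{\sqrt{12n}}-\frac b{10\sqrt n}\Big)
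\ge\frac{\kappa}{6\sqrt n}\,\rho_n^{\,p/(p+1)} .\qedhere
\]
\end{proof}

\section{Widths of the Beam Models}\label{app:widths}

It remains to estimate the widths used in Section~\ref{sec:beams}.

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
(a) The vectors $w^0\in\R^{d+s}$ that are orthogonal to all polynomials of degree less
than $s$ in the index form a space of dimension $d$. Let $m=\lfloor M/(d+s)\rfloor$. Let
$V$ consist of the filters $w$ obtained by repeating such a vector $m$ times and padding
with zeros. Then $\|w\|_1=m\|w^0\|_1$ and $\|w\|\le\|w\|_1/\sqrt m$. Taylor's theorem on
each block gives
\[
|w\cdot T|\le\frac{B(d+s)^sh^s}{s!}\|w\|_1 .
\]
Since $m\ge M/(2(d+s))$, this proves (a).

(b) The last display gives $\varepsilon\le CBh^s/\tau$. Now apply
Theorem~\ref{thm:free}.

(c) Fix a smooth function $\beta$ supported in $(-1/2,1/2)$, with $0\le\beta\le1$ and
$\beta(0)=1$. Let $r=\min(1/2,\,Bh^s/\sup|\beta^{(s)}|)$ and $\Z=H\cap[-r,r]^M$. For
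$Z\in\Z$, the function $T(t)=1+\sum_kZ_k\beta((t-t_k)/h)$ has the samples $\one+Z$, and
it satisfies $T\ge1/2$ and $|T^{(s)}|\le B$. For any filter $w$, the vector
$Z=\frac r2P\operatorname{sign}(w)$ lies in $\Z$ and has $w\cdot Z=\frac r2\|w\|_1$. Thus
$\rho_n\ge r/2$, and Theorem~\ref{thm:convex} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stationary}]
Write $\rho_j(M)$ for the widths of $K_M$. Let $\lambda_1\le\lambda_2\le\cdots$ be its
eigenvalues. The span of the first $d+1$ eigenvectors meets $H$ in a space of dimension
at least $d$. Since $\|w\|\le\|w\|_1\le\sqrt M\|w\|$,
\begin{equation}\label{eq:eig}
\frac{\lambda_1}M\le\rho_1(M)^2\le\rho_n(M)^2\le\rho_d(M)^2\le\lambda_{d+1}.
\end{equation}

(a) Take a filter that attains $\rho_1(M)$, and place $d$ translates of it on consecutive
blocks of length $M$. Translation does not change $|\cdot|_*$, and the supports are
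disjoint. Their span thus satisfies \eqref{eq:leak} with $\rho=\rho_1(M)$, and it has a
schedule with $\Lambda=2$. Theorem~\ref{thm:noisy} with $\delta=\rho_1(M)^{1/(p+1)}$
bounds the error by $C\rho_1(M)^{p/(p+1)}$. By \eqref{eq:eig} and Theorem~\ref{thm:cov},
this is at most $C\,\Risk(K_M)$.

(b) We have $\lambda_1\ge S_*$, so the lower bound follows from \eqref{eq:eig} and
Theorem~\ref{thm:cov}. For the upper bound, let $m=\lfloor M/d\rfloor$. The construction
in (a) shows that $\rho_d(M)\le\rho_1(m)$. Choose $\omega_0\in(0,\pi)$ with
$S(\omega_0)\le2S_*$, and put $a_k=\cos k\omega_0$ for $1\le k\le m$. By Fej\'er's
theorem,
\[
a^\top K_ma\le\sum_{j,k}e^{-\mathrm{i}(j-k)\omega_0}(K_m)_{jk}
=m\big(S(\omega_0)+o(1)\big).
\]
Also $\|a\|_1\ge\|a\|^2=m/2+O(1)$ and $\one\cdot a=O(1)$. The filter $w=Pa$ therefore has
$\|w-a\|_1=O(1)$. As the entries of $K_m$ are at most $1$ in absolute value, it follows
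that $(w-a)^\top K_m(w-a)=O(1)$. Hence $\rho_1(m)^2\le(8S_*+o(1))/m$, and
Theorem~\ref{thm:cov} gives the upper bound.

(c) Now $K_M$ is the prolate matrix, with entries $\sin(\alpha(j-k))/(\pi(j-k))$.
Slepian's asymptotic formula \cite[Eqs.~(13) and (58)]{Slepian} implies that
$\lambda_j^{1/M}\to\tan^2(\alpha/4)$ as $M\to\infty$, for each fixed $j$; the case $j=1$
is also recorded in \cite[Remark~4]{Barnett}. By \eqref{eq:eig}, both $\rho_n(M)^{1/M}$
and $\rho_d(M)^{1/M}$ tend to $\tan(\alpha/4)$. Theorem~\ref{thm:cov} completes the
proof.
\end{proof}

\end{document}
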